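# On the Best Rates of Partitioning Estimates for the Regularization of Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a linear ill-posed problem with random design and Gaussian noise can be solved once the responses have been averaged over the cells of a partition. For singular values of order $j^{-a}$, $a>1/2$, and solutions of smoothness $s$, the full sample permits the rate $n^{-s/(2s+2a+1)}$. We show that the partitioning method of Kaltenbacher and Walk can miss this rate by a power of $n$ for every partition, even one adapted to the operator and the design. Its best rate is $n^{-s/(2s+17/3)}$, up to logarithms, for the initial state of a periodic beam ($a=2$), and exactly $(n\log n)^{-s/(2s+2a+2)}$ for a lacunary convolution. The second exponent is the worst possible when the design is nonatomic and the singular functions are uniformly bounded and include the constant. For both examples we also determine, with the same precision, the best rate of arbitrary estimates computed from a prescribed, polynomially growing number of cell averages.

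## 1 Introduction

We are concerned with the problem

$$\text{Recover } f^\dagger\in H \text{ from } Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\quad i=1,\dots,n. \tag{1}$$

Here $H$ is a real Hilbert space, the $X_i$ have a nonatomic distribution $\mu$ on $\mathbb R^d$, the $\epsilon_i$ are standard normal, and all these variables are independent. The operator has the singular value decomposition

$$Kf=\sum_{j\ge1}\sigma_jf_ju_j,\qquad f_j=\langle f,e_j\rangle,$$

with an orthonormal basis $(e_j)$ of $H$ and an orthonormal system $(u_j)$ in $L^2_\mu$. We assume throughout that

$$\sigma_j\asymp j^{-a}\ \text{ with } a>\tfrac12,\qquad u_1\equiv1,\qquad \sup_{j,x}|u_j(x)|\le M. \tag{2}$$

Then $(Kf)(x)=\langle k_x,f\rangle$, where the elements $k_x=\sum_j\sigma_ju_j(x)e_j$ are bounded in $H$. For some $s>0$, the solution lies in

$$\mathcal F_s=\Big\{f\in H:\ \sum_{j\ge m}f_j^2\le m^{-2s}\ \text{ for all } m\ge1\Big\}.$$

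The series estimate

$$\sum_{j\le m}\Big(\frac1{n\sigma_j}\sum_{i=1}^nu_j(X_i)Y_i\Big)e_j \tag{3}$$

has unbiased coefficients, so its mean squared error is at most $m^{-2s}+Cm^{2a+1}/n$. With $m\asymp n^{1/(2s+2a+1)}$ it attains the optimal rate (cf. [3])

$$n^{-s/(2s+2a+1)}. \tag{4}$$

Kaltenbacher and Walk [10] proposed to regularize (1) by local averaging alone. Given a partition of $\mathbb R^d$ into cells of positive $\mu$-measure, let $y_n$ be the step function of cell means of the $Y_i$. Let $Q_ng$ be formed in the same way from the values $g(X_i)$. Their estimate is

$$\hat f_n=(Q_nK)^\dagger y_n, \tag{5}$$

where $(Q_nK)^\dagger$ is the generalized inverse. They investigate its consistency and leave rates under smoothness assumptions open.

Our aim is to find the best rate that (5) can reach when the partition is chosen freely. This rate is not determined by the singular values.

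- For the recovery of a vibrating beam from random space-time samples, where $a=2$, it is $n^{-s/(2s+17/3)}$ up to logarithms, instead of $n^{-s/(2s+5)}$ (Theorem 3).
- For a lacunary convolution it is exactly $(n\log n)^{-s/(2s+2a+2)}$ (Theorem 4).
- For every operator satisfying (2), suitable partitions give the rate $n^{-s/(2s+2a+2)}$ (Corollary 1). Thus the convolution has the worst exponent.

One might try to avoid the loss by taking more cells and regularizing the averaged equation in another way. Theorems 3 and 4 also cover arbitrary estimates computed from cell means. To reach (4), such an estimate needs $n^{3/(2s+5)}$ cells for the beam, up to logarithms, and for the convolution $o(n)$ cells never suffice.

In the lower bounds the partition may depend arbitrarily on $K$, $s$ and the design. It may depend on the responses through a selection among polynomially many candidates. The partitions in the upper bounds depend on $K$ and $s$, and their cells need not be convex or of small diameter.

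Earlier work identifies situations in which discretization costs nothing. Mathé and Pereverzev [11] prove order optimality of self-regularizing projection methods in Hilbert scales under white noise. Helin [9] proves it for projection in the solution space under random design. Closest to our question, Griebel and Jahn [6, Theorem 3] treat a one-dimensional equation with $a=2$, equidistant design and sufficiently smooth solution. They show that spectral cut-off keeps its rate after the data have been reduced to about $\sqrt n$ local averages. Our examples show that this does not extend to general operators. For the choice of groups in finite-dimensional regression with aggregated responses, see [1].

We control the information in a partition through the squared lengths of its cell centroids. This idea, and the logarithmic bound that it yields in the sub-Gaussian case, appear in the work of Barnes, Han and Özgür [2] on quantized samples. The Gaussian prior argument, Riesz products [13], and the wave packets of Fourier restriction theory are also standard tools. The additional work lies in bounding the information simultaneously over all groupings of the sample, and in finding matching partitions whose averaged equations can be solved exactly and stably.

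## 2 Analysis of the rates

### 2.1 A general lower bound

A partition divides $\{1,\dots,n\}$ into groups $G$, one for each occupied cell. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that replaces each coordinate by the mean over its group. Put

$$Y=(Y_i)_{i\le n},\qquad \mathbf u_j=(u_j(X_i))_{i\le n},\qquad K_nf=((Kf)(X_i))_{i\le n}.$$

Whenever the equation

$$\Pi K_nf=\Pi Y \tag{6}$$

is solvable, (5) is its solution of minimal norm.

We consider two classes of estimates. In both, the partition may depend measurably on $X_1,\dots,X_n$.

- $\mathcal R_n$ consists of the estimates (5), with any number of cells.
- $\mathcal E_n(l)$ consists of all measurable functions of $(X_1,\dots,X_n,\Pi Y)$, with at most $l$ cells.

A sequence $r_n$ is *attainable* in a class if the class contains estimates $\tilde f_n$ with $\|\tilde f_n-f^\dagger\|=O_P(r_n)$ uniformly in $f^\dagger\in\mathcal F_s$.

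It is a *lower rate* if there is $c>0$ with the following property. Whenever $A\ge0$ is fixed and at most $n^A$ estimates $\tilde f_{n,k}$ from the class are given for each $n$, there is an $f^\dagger\in\mathcal F_s$, independent of $n$, such that

$$\mathbf P\Big\{\min_k\|\tilde f_{n,k}-f^\dagger\|\ge cr_n\Big\}\to1.$$

This is a variant of the individual lower rates of [8, Chapter 3]. Because of the minimum, it covers every a posteriori choice among the candidates. An attainable lower rate is called *exact*.

Constants $C$ may depend on $K$ and on fixed exponents, and $n$ is assumed to be large. The quantity that governs the lower bounds is

$$\Theta_n(l,m)=\max_\Pi\sum_{j>m}\sigma_j^2|\Pi\mathbf u_j|^2,\qquad |\Pi\mathbf u_j|^2=\sum_G\frac1{|G|}\Big(\sum_{i\in G}u_j(X_i)\Big)^2. \tag{7}$$

The maximum runs over all divisions of $\{1,\dots,n\}$ into at most $l$ groups. Since $|\mathbf u_j|^2\le M^2n$, we always have

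$$\Theta_n(l,m)\le Cn\,m^{1-2a}. \tag{8}$$

**Theorem 1.** *Let $m=m_n$ be integers with $m_n/\log n\to\infty$, and let $C_0>0$.*

*(a) Suppose that, with probability tending to one, $l_n\le3m$ or $\Theta_n(l_n,m)\le C_0m^{2s+2}$. Then $m^{-s}$ is a lower rate for $\mathcal E_n(l_n)$.*

*(b) Suppose that $K_n$ is almost surely surjective and that $\Theta_n(3m,m)\le C_0m^{2s+2}$ with probability tending to one. Then $m^{-s}$ is a lower rate for $\mathcal R_n$.*

*Proof.* If $g$ is standard normal in $\mathbb R^m$ and $z\in\mathbb R^m$, then $\mathbf E\exp(-\frac32|g-z|^2)\le2^{-m}$. Hence

$$\mathbf P\{|g-z|^2\le m/4\}\le e^{3m/8}2^{-m}\le e^{-m/4}. \tag{9}$$

Draw $f^\dagger=\tau\sum_jj^{-s-1/2}g_je_j$ with independent standard normal $g_j$, independently of the design and the noise. By the strong law, $Z=\sup_kk^{-1}\sum_{j\le k}g_j^2$ is almost surely finite. Summation over dyadic blocks gives $\sum_{j\ge k}(f_j^\dagger)^2\le C\tau^2Zk^{-2s}$ for all $k$. We fix $\tau>0$ so small that $\mathbf P\{f^\dagger\in\mathcal F_s\}>0$.

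Let $\Omega_n$ be the event in the respective hypothesis, which depends only on the design. We shall find $c>0$ such that every single estimate in the class satisfies

$$\mathbf P\{\|\tilde f_n-f^\dagger\|<cm^{-s}\mid X_1,\dots,X_n\}\le e^{-m/4}\quad\text{on }\Omega_n. \tag{10}$$

This proves the theorem. Indeed, let $p_n(f^\dagger)$ be the probability, given $f^\dagger$, that $\Omega_n$ occurs and some candidate has error less than $cm^{-s}$. Then $\mathbf E\sum_np_n(f^\dagger)\le\sum_nn^Ae^{-m_n/4}<\infty$. Thus $p_n(f^\dagger)\to0$ for almost every $f^\dagger$, and in particular for some element of $\mathcal F_s$.

(a) Fix a design in $\Omega_n$. Let $I=\{m+1,\dots,5m\}$, and let $\Gamma$ be the Gram matrix of the $4m$ vectors $\sigma_j\Pi\mathbf u_j$, $j\in I$. Its rank is at most $3m$, or its trace is at most $C_0m^{2s+2}$. In either case at least $m$ of its eigenvalues are at most $C_0m^{2s+1}$.

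Given $\Pi Y$ and $(f^\dagger_j)_{j\notin I}$, the estimate is fixed, and $(f_j^\dagger)_{j\in I}$ is Gaussian with inverse covariance matrix

$$\operatorname{diag}(\tau^{-2}j^{2s+1})_{j\in I}+\Gamma.$$

At least $m$ eigenvalues of this matrix are at most $C_1m^{2s+1}$, where $C_1=C_0+\tau^{-2}5^{2s+1}$. Projection onto the corresponding eigenvectors gives

$$\|\tilde f_n-f^\dagger\|^2\ge \frac{|g-z|^2}{C_1m^{2s+1}},$$

where conditionally $g$ is standard normal in $\mathbb R^m$ and $z$ is fixed. Now (9) yields (10) with $c=(4C_1)^{-1/2}$.

(b) Fix a design in $\Omega_n$. If at most $3m$ cells are occupied, the preceding argument applies. Otherwise merge the groups into exactly $3m$ larger groups, and let $V$ be the space of vectors that are constant on these. Equation (6) is solvable and $V$ lies in the range of $\Pi$. Therefore

$$\langle K_n^*b,\hat f_n-f^\dagger\rangle=b\cdot\epsilon\quad(b\in V),\qquad K_n^*b=\sum_j\sigma_j(b\cdot\mathbf u_j)e_j. \tag{11}$$

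The quadratic form $\sum_{j>m}\sigma_j^2(b\cdot\mathbf u_j)^2$ on $V$ has trace at most $\Theta_n(3m,m)$. It is thus bounded by $C_0m^{2s+1}|b|^2$ on a subspace of dimension $2m$. Imposing also $b\cdot\mathbf u_j=0$ for $j\le m$, we obtain an $m$-dimensional subspace $V'$, determined by the design, on which

$$\|K_n^*b\|^2\le C_0m^{2s+1}|b|^2.$$

Let $b$ in (11) be the projection of $\epsilon$ onto $V'$. Then $\|\hat f_n-f^\dagger\|^2\ge|b|^2/(C_0m^{2s+1})$, and (9) again gives (10). □

**Remark 1.** In our examples $\mu$ is uniform and the $u_j$ are trigonometric polynomials. Then $\det(u_j(X_i))_{i,j\le n}$ is a nonzero trigonometric polynomial in the design, so $K_n$ is almost surely surjective.

### 2.2 The construction of partitions

It is convenient to begin with overlapping cells. Let $J\subset\{2,3,\dots\}$ be finite and $\beta\ge1$. An *$(N,\beta)$-system for $J$* consists of at most $N$ measurable functions $\psi_\alpha\ge0$ with $\sum_\alpha\psi_\alpha\le1$, together with real numbers $c_{j\alpha}$, such that for every $j\in J$

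$$\sum_\alpha c_{j\alpha}\int\psi_\alpha u_k\,d\mu=\delta_{jk}\quad\text{for all }k\ge2,\qquad \sum_\alpha c_{j\alpha}^2\int\psi_\alpha\,d\mu\le\beta. \tag{12}$$

Systems for $J$ and $J'$ with parameters $(N,\beta)$ and $(N',\beta')$ can be *joined* by halving the functions and doubling the coefficients. The result is an $(N+N',2\max\{\beta,\beta'\})$-system for $J\cup J'$.

**Theorem 2.** *For each $n$, let an $(N,\beta)$-system for $\{2,\dots,m\}$ be given, where $N,\beta,m$ may depend on $n$. Put $\eta^2=\beta m^{2a+1}/n$. Then $m^{-s}+\eta$ is attainable in $\mathcal E_n(N+1)$. If $N\le m-1$ and $\eta\to0$, this rate is attained by (5) with a nonrandom partition into at most $m$ cells.*

*Proof.* Choose $k_0\ge m$ such that $\sigma_k^2\le1/n$ for $k>k_0$. We use the following form of Lyapunov's theorem [5]: on a nonatomic probability space, a finite measurable partition of unity can be replaced by the indicators of a partition without changing the integrals against finitely many prescribed integrable functions. It provides disjoint sets $A_\alpha$ with

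$$\int_{A_\alpha}u_k\,d\mu=\int\psi_\alpha u_k\,d\mu,\qquad 1\le k\le k_0.$$

These sets and the complement of their union are our cells. A null set among them almost surely contains no design point and is attached to another cell.

Let $w_1=1$. For $2\le j\le m$, let $w_j$ be $\sum_\alpha c_{j\alpha}I_{A_\alpha}$ minus its $\mu$-mean. By (12) and $u_1=1$,

$$\int w_j^2\,d\mu\le\beta,\qquad\int w_ju_k\,d\mu=\delta_{jk}\qquad(j\le m,\ k\le k_0).$$

The statistics $z_j=(n\sigma_j)^{-1}\sum_iw_j(X_i)Y_i$ are functions of the design and $\Pi Y$. They satisfy $z_j=\langle b_j,f^\dagger\rangle+\zeta_j$ with

$$b_j=\frac1{n\sigma_j}\sum_iw_j(X_i)k_{X_i},\qquad \zeta_j=\frac1{n\sigma_j}\sum_iw_j(X_i)\epsilon_i.$$

Bessel's inequality gives

$$\|\mathbf Eb_j-e_j\|^2=\sigma_j^{-2}\sum_{k>k_0}\sigma_k^2\Big(\int w_ju_k\,d\mu\Big)^2\le\frac{\beta}{n\sigma_j^2}.$$

By independence, $\mathbf E\|b_j-\mathbf Eb_j\|^2+\mathbf E\zeta_j^2\le C\beta/(n\sigma_j^2)$. Hence the variable

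$$Z=\Big(\sum_{j\le m}\big(\|b_j-e_j\|^2+\zeta_j^2\big)\Big)^{1/2},$$

which does not depend on $f^\dagger$, satisfies $\mathbf EZ^2\le C\eta^2$. Since $\|f^\dagger\|\le1$, the estimate $\sum_{j\le m}z_je_j$ has error at most $m^{-s}+2Z$. This proves the first assertion.

For the second, we work on the event $Z\le1/2$, whose probability tends to one. Define $B:H\to\mathbb R^m$ by $Bf=(\langle b_j,f\rangle)_{j\le m}$. Then $\|B^*v\|\ge|v|/2$ for all $v$, so $B$ is surjective and $\|B^\dagger\|\le2$. In particular, the $m$ vectors $(w_j(X_i))_{i\le n}$ are linearly independent. They lie in the range of $\Pi$, whose dimension is at most $m$, and therefore span it.

Thus (6) is equivalent to $Bf=z$, and $\hat f_n=B^\dagger Bf^\dagger+B^\dagger\zeta$. As $B^\dagger B$ is the orthogonal projection onto the span of the $b_j$, we obtain

$$\|\hat f_n-f^\dagger\|\le\Big\|f^\dagger-\sum_{j\le m}f_j^\dagger b_j\Big\|+2|\zeta|\le m^{-s}+3Z.\qquad\square$$

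Two systems are available for every operator. The second is the familiar device of randomly rounding a block of coordinates to signs.

**Lemma 1.** *Let $|J|=q\ge1$.*

*(a) There is a $(q,2M^2q)$-system for $J$.*

*(b) If $b\in\mathbb N$ and $t=\lceil q/b\rceil$, there is a $(2^bt,M^2t)$-system for $J$.*

*Proof.* For (a), take $\psi_j=(1+u_j/M)/(2q)$, $j\in J$, and $c_{j\alpha}=2Mq\,\delta_{j\alpha}$.

For (b), split $J$ into $t$ blocks $B$ of size at most $b$, and put

$$\psi_{B,\xi}=\frac1t\prod_{j\in B}\frac{1+\xi_ju_j/M}2,\qquad\xi\in\{-1,1\}^B.$$

Then $\sum_\xi\psi_{B,\xi}=1/t$, and $\sum_\xi Mt\xi_j\psi_{B,\xi}=u_j$ for $j\in B$. This gives (12). □

**Corollary 1.** *For every operator satisfying (2), the rate $n^{-s/(2s+2a+2)}$ is attainable in $\mathcal R_n$. If $l_n\ge n^\gamma$ for some $\gamma>1/(2s+2a+2)$, then*

$$\rho_n=(n\log n)^{-s/(2s+2a+2)} \tag{13}$$

*is attainable in $\mathcal E_n(l_n)$.*

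*Proof.* For the first assertion use Lemma 1(a) with $J=\{2,\dots,m\}$ and $m=\lceil n^{1/(2s+2a+2)}\rceil$. For the second use Lemma 1(b) with $m=\lceil\rho_n^{-1/s}\rceil$ and $b=\lfloor\gamma'\log_2n\rfloor$, where $0<\gamma'<\gamma-1/(2s+2a+2)$. Here $N+1\le l_n$ and $\beta\le Cm/\log n$. In both cases $\eta\le Cm^{-s}$, and Theorem 2 applies. □

### 2.3 The vibrating beam

Let $y(x,t)$ be the solution, $2\pi$-periodic in $x$, of

$$y_{tt}+y_{xxxx}=0,\qquad y(\cdot,0)=y^0,\quad y_t(\cdot,0)=y^1. \tag{14}$$

The unknown is $f=(y^0,y^1)\in H^2_{\rm per}\times L^2$, where $y^1$ has mean zero. We equip this space with the energy norm

$$\|f\|^2=\Big(\frac1{2\pi}\int_0^{2\pi}y^0\,dx\Big)^2+\frac1{2\pi}\int_0^{2\pi}\big(|y^0_{xx}|^2+|y^1|^2\big)\,dx.$$

Put $Kf=y$, and let $\mu$ be uniform on the space-time square $[0,2\pi)^2$. With

$$\omega_\nu(x,t)=e^{\mathrm i(\nu x+\nu^2t)},\qquad\nu\in\mathbb Z\setminus\{0\},$$

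the singular functions are $1$, $\sqrt2\operatorname{Re}\omega_\nu$ and $\sqrt2\operatorname{Im}\omega_\nu$, which we order by $|\nu|$. Indeed, their initial states form an orthogonal basis of $H$, with norms $1$ and $\sqrt2\nu^2$. So (2) holds with $a=2$.

The lower bound rests on the periodic Strichartz inequality, which goes back to Bourgain [4]. We use the version of Guo, Li and Yung [7, Theorem 1.1]: for $S\ge2$ and complex $c_\nu$,

$$\Big\|\sum_{\nu=1}^Sc_\nu\omega_\nu\Big\|_{L^6_\mu}\le C(\log S)^{5/2}\Big(\sum_{\nu=1}^S|c_\nu|^2\Big)^{1/2}. \tag{15}$$

**Lemma 2.** *With probability tending to one, for all $l,m\ge1$,*

$$\Theta_n(l,m)\le C\big(n\,l^{1/3}m^{-4}(\log n)^5+n^{1/4}\big).$$

*Proof.* Let $S=\lceil n^{1/4}\rceil$, and let $U$ be the span of $u_2,\dots,u_{4S+1}$, that is, of the modes with $1\le|\nu|\le S$. By reflection and conjugation, (15) gives $\|v\|_{L^6_\mu}\le C(\log n)^{5/2}\|v\|_{L^2_\mu}$ for $v\in U$.

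All cubes $v^3$ lie in the span of the $D\le Cn^{3/4}$ characters of degree at most $3S$ in $x$ and at most $3S^2$ in $t$. Let $z_i\in\mathbb C^D$ list their values at $X_i$. The $z_i$ are independent, $|z_i|^2=D$, and $\mathbf Ez_iz_i^*$ is the identity. For such vectors, the matrix Chernoff inequality [12, Theorem 1.1] states that

$$\mathbf P\Big\{\Big\|\sum_iz_iz_i^*\Big\|\ge2n\Big\}\le D(e/4)^{n/D},$$

and the right-hand side tends to zero. Outside this event, $\sum_iv(X_i)^6\le2n\|v\|_{L^6_\mu}^6$ for all $v\in U$. For every group $G$, Hölder's inequality then yields

$$\sum_{j=2}^{4S+1}\Big(\sum_{i\in G}u_j(X_i)\Big)^2=\max_{v\in U,\ \|v\|_{L^2_\mu}=1}\Big(\sum_{i\in G}v(X_i)\Big)^2\le C|G|^{5/3}n^{1/3}(\log n)^5.$$

For at most $l$ groups we have $\sum_G|G|^{2/3}\le l^{1/3}n^{2/3}$. Hence the indices $m<j\le4S+1$ contribute at most $Cm^{-4}nl^{1/3}(\log n)^5$ to (7). By (8), the indices $j>4S+1$ contribute at most $CnS^{-3}\le Cn^{1/4}$. □

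For the upper bound we divide the frequencies into bands of length $L$ and time into windows of length about $L^{-2}$. In each window the cells move with the group velocity of one band and record only that band.

Let $J(\nu',\nu'')$ denote the set of the $4(\nu''-\nu')$ indices belonging to $\nu'\le|\nu|<\nu''$.

**Lemma 3.** *Let $L\ge2$ and $1\le R\le L^2$ be powers of two, and let $\underline\nu\ge2L$ be an integer.*

*(a) There is a $(128L^3,C)$-system for $J(1,2L)$.*

*(b) There is a $(6L^3,CR\log^2L)$-system for $J(\underline\nu,\underline\nu+RL)$.*

*(c) If $\underline\nu\ge2L^2$, then $4L^3$ functions suffice in (b).*

*Proof.* The frequencies of the $u_k$, $k\ge2$, form the set

$$\Lambda=\{(\nu,\pm\nu^2):\nu\in\mathbb Z\setminus\{0\}\}.$$

For each relevant $\nu$, it suffices to find a complex combination $\sum c_\alpha\psi_\alpha$ whose Fourier coefficient is $1$ at $(\nu,\nu^2)$ and $0$ on the rest of $\Lambda$. The numbers $\sqrt2\operatorname{Re}c_\alpha$ and $\sqrt2\operatorname{Im}c_\alpha$ then satisfy (12) for the two associated indices, provided that $\beta\ge2\sum|c_\alpha|^2\int\psi_\alpha\,d\mu$. We use the Fejér kernels

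$$F_Q(z)=\sum_{|k|<Q}\Big(1-\frac{|k|}Q\Big)e^{\mathrm ikz}=\frac{\sin^2(Qz/2)}{Q\sin^2(z/2)}.$$

(a) The nonnegative functions $\phi_q(z)=F_Q(z-\pi q/Q)/(2Q)$, $1\le q\le2Q$, satisfy

$$\sum_qe^{\mathrm ik\pi q/Q}\phi_q(z)=\Big(1-\frac{|k|}Q\Big)e^{\mathrm ikz},\qquad|k|\le Q. \tag{16}$$

In particular, they sum to one. Take all products of such functions with $Q=4L$ in the variable $x$ and $Q=8L^2$ in the variable $t$. Each $\omega_\nu$ with $|\nu|<2L$ is a combination of these $128L^3$ products with coefficients of modulus at most $4$.

(b) Put

$$D(z)=\frac1L\sum_{k=0}^{L-1}e^{\mathrm ikz},\qquad\Delta=\frac5L(F_1+F_2+F_4+\dots+F_L).$$

We first check that $|D|\le\Delta$. For $|z|\le\pi$, let $Q$ be the largest power of two not exceeding $\min\{L,\pi/|z|\}$. Then $L|D(z)|\le\min\{L,\pi/|z|\}\le2Q$ and $F_Q(z)\ge4Q/\pi^2$. Hence $\Delta(z)\ge10\pi^{-2}|D(z)|\ge|D(z)|$.

With $z_q=2\pi q/L$, $1\le q\le L$, we also have

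$$\sum_q\Delta(z-z_q)=\lambda:=5(1+\log_2L),\qquad\sum_qe^{\mathrm ikz_q}D(z-z_q)=e^{\mathrm ikz}\quad(0\le k<L). \tag{17}$$

Let $T=2L^2$. The time windows $W_p(t)=T^{-1}F_T(t-2\pi p/T)$, $1\le p\le T$, are nonnegative and sum to one. Divide the integers with $\underline\nu\le|\nu|<\underline\nu+RL$ into $2R$ bands of $L$ consecutive integers. Distribute the windows among the bands, $L^2/R$ to each, and let $\nu_p$ be the smallest element of the band that receives window $p$. Define

$$\varphi_{pq}=W_p(t)\,D(x+2\nu_pt-z_q)\,\omega_{\nu_p}(x,t),\qquad\chi_{pq}=W_p(t)\,\Delta(x+2\nu_pt-z_q).$$

Then

$$|\varphi_{pq}|\le\chi_{pq},\qquad \sum_{p,q}\chi_{pq}=\lambda,\qquad \int\chi_{pq}\,d\mu=\frac{\lambda}{TL},\qquad \int\varphi_{pq}\,d\mu=0.$$

Our system consists of the $3TL=6L^3$ functions

$$\psi^1_{pq}=\frac{\chi_{pq}+\operatorname{Re}\varphi_{pq}}{5\lambda},\qquad\psi^2_{pq}=\frac{\chi_{pq}+\operatorname{Im}\varphi_{pq}}{5\lambda},\qquad\psi^3_{pq}=\frac{\chi_{pq}}{5\lambda}.$$

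They are nonnegative, their sum is at most one, and each has integral $1/(5TL)$. Moreover,

$$\varphi_{pq}=5\lambda\big(\psi^1_{pq}+\mathrm i\psi^2_{pq}-(1+\mathrm i)\psi^3_{pq}\big). \tag{18}$$

Let $\nu=\nu_p+k$ with $0\le k<L$. By (17) and $\nu^2=\nu_p^2+2\nu_pk+k^2$,

$$\sum_qe^{\mathrm ikz_q}\varphi_{pq}=W_p(t)\,e^{-\mathrm ik^2t}\,\omega_\nu(x,t). \tag{19}$$

This function has frequencies $(\nu,\nu^2-k^2+k')$ with $|k'|<T$. The point $(\nu,-\nu^2)$ is not among them, because $k^2-k'<3L^2<2\nu^2$. Its only frequency in $\Lambda$ is therefore $(\nu,\nu^2)$, where the coefficient has modulus $(1-k^2/T)/T\ge1/(2T)$.

Divide (19) by this coefficient, average over the $L^2/R$ windows of the band, and insert (18). This gives the required combination, with $|c_\alpha|\le20\sqrt2R\lambda$. The integrals of the functions involved add up to $3/(10R)$. Consequently

$$\sum_\alpha|c_\alpha|^2\int\psi_\alpha\,d\mu\le240R\lambda^2\le CR\log^2L.$$

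(c) The frequencies of $\chi_{pq}$ are $(k,2\nu_pk+k')$ with $|k|<L$ and $|k'|<2L^2$. If $|\nu_p|\ge2L^2$ and $k\ne0$, then $|2\nu_pk+k'|>2L^2>k^2$. So the functions $\psi^3_{pq}$ have no frequency in $\Lambda$ and can be omitted. □

These lemmas combine to the following result.

**Theorem 3.** *Let $K$ be the beam operator defined by (14), and let $s>0$.*

*(a) With $r_n=n^{-s/(2s+17/3)}$, the rate $r_n\log n$ is attainable in $\mathcal R_n$, and $r_n(\log n)^{-5/2}$ is a lower rate.*

*(b) If $n^\delta\le l_n\le n$ for some $\delta>0$, the same two assertions hold for $\mathcal E_n(l_n)$ with*

$$r_n=\max\Big\{l_n^{-s},\ \big(n\,l_n^{1/3}\big)^{-s/(2s+6)},\ n^{-s/(2s+5)}\Big\}. \tag{20}$$

*Proof.* For the lower bounds we apply Theorem 1 with $m=\lceil r_n^{-1/s}(\log n)^{5/(2s)}\rceil$.

In (a), $m^{2s+17/3}\ge n(\log n)^5$ and $m^{2s+2}\ge n^{1/3}$. Lemma 2 thus gives $\Theta_n(3m,m)\le Cm^{2s+2}$ with probability tending to one. Remark 1 supplies the surjectivity of $K_n$.

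In (b), we distinguish which term in (20) is largest. If it is the first, then $l_n\le m$. If it is the second, then $m^{2s+6}\ge nl_n^{1/3}(\log n)^5$ and $m^{2s+2}\ge n^{1/3}$, so Lemma 2 gives $\Theta_n(l_n,m)\le Cm^{2s+2}$. If it is the third, then $m^{2s+5}\ge n$, and (8) gives the same bound.

For the upper bound in (a), choose a power of two $L$ with $L^3\asymp n^{1/(2s+17/3)}$, and set $R=L^2$, $\underline\nu=2L^2$. Join the system of Lemma 3(c) with that of Lemma 1(a) for $J(1,2L^2)$. Each has as many functions as indices. We obtain a system for $\{2,\dots,m\}$ with

$$m\asymp L^3,\qquad N=m-1,\qquad\beta\le Cm^{2/3}\log^2n.$$

Hence $\eta^2\le Cm^{17/3}n^{-1}\log^2n\le Cr_n^2\log^2n\to0$, and the second part of Theorem 2 applies.

For the upper bound in (b), put $m_0=r_n^{-1/s}\le l_n$. Let $L$, and then $R$, be the largest powers of two with

$$135L^3\le\min\{l_n,m_0^3\},\qquad R\le\min\{L^2,m_0/L\}.$$

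Since $L\le m_0\le CL^3$, we have $RL\asymp m_0$. Joining the systems of Lemma 3(a) and (b), with $\underline\nu=2L$, gives a system for $\{2,\dots,m\}$ with $m\asymp m_0$, $N+1\le l_n$ and $\beta\le Cm_0L^{-1}\log^2n$. By (20),

$$\eta^2\le C\,\frac{\max\{m_0^6\,l_n^{-1/3},\,m_0^5\}}n\,\log^2n\le Cm_0^{-2s}\log^2n.$$

The first part of Theorem 2 completes the proof. □

**Remark 2.** The first two terms in (20) agree at $l_n=n^{1/(2s+17/3)}$. With this number of cells, (5) is optimal up to logarithms among all ways of using cell means. The last two terms agree at $l_n=n^{3/(2s+5)}$. This is the cube of the number of linear statistics used by the series estimate (3).

### 2.4 A convolution with the worst exponent

Let $\mu$ be uniform on $[0,2\pi)$ and $a>1/2$. Define

$$(Kf)(x)=\int\mathbf k(x-z)f(z)\,\mu(dz),\qquad\mathbf k(z)=1+2\sum_{r\ge1}r^{-a}\cos(3^rz), \tag{21}$$

on the orthogonal complement $H$ of its null space in $L^2_\mu$. Then (2) holds with $e_j=u_j$ and

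$$u_{2r}=\sqrt2\cos(3^rx),\qquad u_{2r+1}=\sqrt2\sin(3^rx),\qquad\sigma_{2r}=\sigma_{2r+1}=r^{-a}.$$

An integer has at most one representation $\sum\varepsilon_r3^r$ with $\varepsilon_r\in\{-1,0,1\}$. For finitely many $v_r\in\operatorname{span}\{u_{2r},u_{2r+1}\}$, this gives the classical Riesz product identity

$$\int u_k\prod_r(1+v_r)\,d\mu=\int u_k\Big(1+\sum_rv_r\Big)d\mu,\qquad k\ge1. \tag{22}$$

**Lemma 4.** *For each $l,m\ge1$, with probability at least $1-e^{-n}$,*

$$\Theta_n(l,m)\le C\big(l\,m^{1-2a}+n\,m^{-2a}(1+\log l)\big).$$

*Proof.* Let $(t_j)_{j\ge2}$ be finitely supported. The function $v_r=t_{2r}u_{2r}+t_{2r+1}u_{2r+1}$ has supremum norm $d_r=(2t_{2r}^2+2t_{2r+1}^2)^{1/2}$. When $d_r>0$, convexity gives $e^{v_r}\le\cosh d_r+v_r\sinh(d_r)/d_r$. By (22) with $k=1$,

$$\int\exp\Big(\sum_{j\ge2}t_ju_j\Big)d\mu\le\prod_r\cosh d_r\le\exp\Big(\sum_jt_j^2\Big).$$

For a fixed group $G$, the vector $V_G=|G|^{-1/2}\sum_{i\in G}(\sigma_ju_j(X_i))_{j>m}$ therefore satisfies

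$$\mathbf Ee^{t\cdot V_G}\le\exp\Big(\sum_{j>m}\sigma_j^2t_j^2\Big).$$

Put $\theta=1/(8\sigma_{m+1}^2)$ and $\Sigma=\sum_{j>m}\sigma_j^2$. Integrate over independent centered normal $t_j$ of variance $2\theta$, first for finitely many coordinates, and pass to the limit by monotone convergence. This yields

$$\mathbf Ee^{\theta|V_G|^2}\le\prod_{j>m}(1-4\theta\sigma_j^2)^{-1/2}\le e^{4\theta\Sigma}.$$

For a fixed division into at most $l$ groups, the $V_G$ are independent and the sum in (7) equals $\sum_G|V_G|^2$. There are at most $l^n$ such divisions. Markov's inequality and a union bound give

$$\mathbf P\big\{\Theta_n(l,m)>4l\Sigma+\theta^{-1}n(1+\log l)\big\}\le e^{-n}.$$

It remains to note that $\Sigma\le Cm^{1-2a}$ and $\theta^{-1}\le Cm^{-2a}$. □

Lemma 1(b) gains a logarithm over Lemma 1(a), but uses too many cells for (5). For the operator (21) the same gain is possible without additional cells.

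**Lemma 5.** *If $q\ge4$ is a power of two, there is a $(q,\,24q/\log_2q)$-system for $J=\{2,\dots,q+1\}$.*

*Proof.* For $\xi\in\{-1,1\}^J$, put

$$p_\xi=2^{-q}\prod_{r=1}^{q/2}\Big(1+\frac{\xi_{2r}u_{2r}+\xi_{2r+1}u_{2r+1}}2\Big).$$

These functions are nonnegative and sum to one. By (22), $\int p_\xi\,d\mu=2^{-q}$. Likewise, $\int p_\xi u_k\,d\mu$ equals $2^{-q}\xi_k/2$ for $k\in J$ and vanishes for $k>q+1$.

Let $b$ be the largest power of two with $b\le\log_2q$, and split $J$ into $q/b$ blocks $B$ of size $b$. Fix a Hadamard matrix of order $b$. Its rows $h\in\{-1,1\}^b$ satisfy $\sum_hh_jh_k=b\delta_{jk}$, and we identify their coordinates with the elements of each block. Let $Z(\xi)$ be the number of blocks on which $\xi$ equals a row or the negative of a row. The $q$ functions

$$\psi_{B,h}=\sum_{\xi:\ \xi|_B=h}\frac{p_\xi}{Z(\xi)}$$

are nonnegative and have sum at most one.

They all have the same integral $\vartheta=2^{-b}\mathbf E(1+Z')^{-1}$, where $Z'$ is binomial with parameters $q/b-1$ and $2b2^{-b}$. Jensen's inequality gives

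$$\vartheta\ge\frac1{2^b+2q}\ge\frac1{3q}.$$

For $k\in B$ we have $\int\psi_{B,h}u_k\,d\mu=\vartheta h_k/2$. For all other $k\ge2$ the integral vanishes: this is immediate if $k\notin J$, and if $k$ lies in another block, it follows because reversing all signs in that block leaves $Z$ unchanged.

For $j\in B$, give $\psi_{B,h}$ the coefficient $2h_j/(\vartheta b)$, and give the functions of the other blocks the coefficient zero. Then the first condition in (12) holds. The sum in the second condition is $4/(\vartheta b)\le24q/\log_2q$. □

**Theorem 4.** *Let $K$ be given by (21) with $a>1/2$, let $s>0$, and let $\rho_n$ be as in (13).*

*(a) The rate $\rho_n$ is exact for $\mathcal R_n$.*

*(b) If $n^\delta\le l_n\le n$ for some $\delta>0$, the exact rate for $\mathcal E_n(l_n)$ is*

$$r_n=\max\Big\{l_n^{-s},\ \min\big\{\rho_n,\ l_n^{-s/(2s+2a+1)}\big\}\Big\}. \tag{23}$$

*Proof.* For the lower bound in (a), take $m=\lceil\rho_n^{-1/s}\rceil$. By Lemma 4, $\Theta_n(3m,m)\le Cm^{2s+2}$ with probability tending to one. So Theorem 1(b) and Remark 1 apply.

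In (b), take $m=\lceil r_n^{-1/s}\rceil$. For each $n$, either $m\ge l_n$, or both $m^{2s+2a+1}\ge l_n$ and $m^{2s+2a+2}\ge n\log n$. In the latter case Lemma 4 gives $\Theta_n(l_n,m)\le Cm^{2s+2}$ with probability at least $1-e^{-n}$. So Theorem 1(a) applies.

For the upper bounds, let $q$ be the largest power of two with $q+1\le\min\{l_n,\rho_n^{-1/s}\}$. Then $\log q\asymp\log n$, and the system of Lemma 5 has

$$\eta^2\le C\frac{q^{2a+2}}{n\log n}\le Cq^{-2s}.$$

By Theorem 2, the estimate (5) attains $\max\{l_n^{-s},\rho_n\}$ with at most $l_n$ cells. Taking $l_n=n$ proves (a).

Alternatively, isolate $X_1,\dots,X_{l_n-1}$ in small intervals, let the complement be the last cell, and apply (3) to the isolated observations. This attains $l_n^{-s/(2s+2a+1)}$. The smaller of the two rates is (23). □

**Remark 3.** Let $\gamma>1/(2s+2a+2)$. Throughout the range

$$n^\gamma\le l_n\le n^{(2s+2a+1)/(2s+2a+2)},$$

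the rate (23) equals $\rho_n$. Hence additional cells and further regularization do not improve on the rate of (5) there. By Corollary 1, no operator satisfying (2) has a slower best rate in this range, even by a logarithm. Once $l_n^{-s/(2s+2a+1)}\le\rho_n$, averaging gives no better rate than keeping $l_n$ observations and discarding the others.

**Remark 4.** The loss is not caused by the lack of a dense range. Add to $\mathbf k$ the cosine of the $r$-th missing positive frequency with coefficient $2^{-ar}$, for every $r\ge1$. The resulting convolution is injective on $L^2_\mu$, has dense range, and satisfies (2) after reordering. The new singular values decay geometrically, so they add at most $Cnm^{-2a}$ to (7). Lemma 4 and the lower bounds of Theorem 4 thus remain valid.

## 3 Conclusions and Remarks

The consistency theory proposed in [10] cannot be strengthened to order optimality under (2), even with partitions adapted to the operator and the design. In the worst case the denominator $2s+2a+1$ of the optimal exponent grows by exactly $1$. For the beam it grows by exactly $2/3$.

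For comparison, take a convolution with an even kernel whose Fourier coefficients are of order $(1+|k|)^{-a}$. The functions in (16) form a $(2Q,8)$-system for the frequencies $1\le|k|\le Q/2$, so Theorem 2 gives (4) with $O(n^{1/(2s+2a+1)})$ cell means. For $a=2$ we thus have three operators with singular values of the same order. To attain the optimal rate they need $n^{1/(2s+5)}$ cells, $n^{3/(2s+5)}$ cells up to logarithms, and a number of cells of order $n$, respectively.

Two logarithmic gaps remain. We have not determined the exact logarithmic factor in Theorem 3, nor whether (5) attains $\rho_n$ for every operator satisfying (2). It would also be of interest to find the best rates for convex cells, and to treat partitions built from the responses in ways that go beyond selection from a list of polynomial size.
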